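\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\bxi}{\boldsymbol{\xi}}
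\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\title{A Short Proof of the Optimal Step Size in\\ High-Dimensional Continual Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpel and Soudry showed that in high-dimensional continual linear regression with $T$ tasks, i.i.d.~teachers and $N$ gradient steps per task, the best fixed step size is of order $\ln T/(NT)$ and performs as well as the best L2 regularization. We give a short proof of this theorem, including its constants and its threshold on $T$, and of the loss formula on which it rests. Gradient descent and L2 regularization are handled together through a scalar recursion. A comparison with one test step size locates every minimizer, and a single derivative then determines it. The argument needs no Laurent expansions and no closed forms for ridge regression, and it evaluates only the first two moments of the Marchenko--Pastur law. All estimates are uniform in $N$.
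\end{abstract}

\section{Introduction}

A model trained on one task after another tends to lose what it learned earlier \citep{mccloskey}. Two common remedies limit how far it moves on each task. \emph{Explicit} regularization penalizes the distance to the previous parameters \citep{kirkpatrick}, while \emph{implicit} regularization stops gradient descent (GD) after a few steps. In both cases one must decide how the strength of the regularization should depend on the number of tasks $T$.

For linear regression with random high-dimensional features, this question has a sharp answer. \citet{karpelL2} found that the best L2 penalty grows as $T/\ln T$. \citet{ks} then computed the limiting loss of early-stopped GD (their Theorem~1) and deduced their main theorem (their Theorem~2): the best step size is asymptotic to an explicit multiple of $\ln T/(NT)$, and the two remedies then have the same loss up to $O(1/T)$. Their proof expands products of $T$ random matrices, treats three ranges of step sizes separately, differentiates Laurent expansions term by term, and imports the ridge analysis of \citet{karpelL2}.

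We reprove both theorems without using any result of those two papers. The simplifications are as follows.
\begin{itemize}
\item We write both algorithms as one update and pass to the limit one task at a time. The loss then follows from two scalar recursions, and ridge regression needs no separate analysis.
\item For i.i.d.~teachers, we write the excess loss, up to $O(1/T)$, as a convex combination of the initial error and a \emph{noise floor}. Both are nonnegative, so one comparison of values excludes all large step sizes at once.
\item We read the stationarity condition as a linear equation for $Ta^{T-1}$, where $a$ is the contraction per task. Its logarithm gives the optimal step size together with the error term that yields the threshold on $T$.
\end{itemize}
From random matrix theory we quote only the Marchenko--Pastur theorem and the limit of the largest eigenvalue.

\section{Setting: one update for implicit and explicit regularization}

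\paragraph{Learning scheme.} Tasks $(\X_t,\y_t)\in\mathbb R^{n\times d}\times\mathbb R^n$ arrive for $t=1,\dots,T$, and the learner starts from a deterministic $\w_0\in\mathbb R^d$. Let $J_t(\w)=\frac1{2n}\norm{\X_t\w-\y_t}^2$. We consider two schemes.
\begin{itemize}
\item \textbf{L2 regularization (ridge).} The iterate $\w_t$ minimizes $J_t(\w)+\frac\lambda2\norm{\w-\w_{t-1}}^2$.
\item \textbf{Early-stopped GD.} The iterate $\w_t$ is the result of $N$ steps $\w\gets\w-\gamma\nabla J_t(\w)$ started at $\w_{t-1}$.
\end{itemize}

\paragraph{Filters.} Let $v_x$ be the feature variance. We describe each scheme by an \emph{effective step size} $\eta$ and a \emph{filter} $\phi$:
\[
\text{GD:}\quad \eta=Nv_x\gamma,\quad \phi(x)=\Big(1-\frac xN\Big)^N;
\qquad\qquad
\text{ridge:}\quad \eta=\frac{v_x}{\lambda},\quad \phi(x)=\frac1{1+x}.
\]
Put $\psi(x)=(1-\phi(x))/x$, with $\psi(0)=1$, and $\mS_t=\X_t^\top\X_t/(nv_x)$. If $\y_t=\X_t\w_t^\star+\z_t$, then both schemes satisfy
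\begin{equation}\label{eq:update}
\w_t-\w_t^\star=\phi(\eta\mS_t)(\w_{t-1}-\w_t^\star)+\mH_t\z_t,
\qquad
\mH_t=\frac{\eta}{nv_x}\,\psi(\eta\mS_t)\X_t^\top .
\end{equation}
For ridge, $\psi=\phi$ and this is the normal equation. A GD step multiplies $\w-\w_t^\star$ by $\I-\eta\mS_t/N$ and adds $\gamma\X_t^\top\z_t/n$, so for GD it follows from the geometric sum $\frac1N\sum_{j=0}^{N-1}(1-x/N)^j=\psi(x)$.

\section{Setup: the high-dimensional model}\label{sec:setup}

\paragraph{Data model.} We work in the model of \citet{ks}, with $n,d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. The entries of $\X_t$ are i.i.d.\ from a fixed law with mean zero, variance $v_x>0$ and finite fourth moment. The labels are $\y_t=\X_t\w_t^\star+\z_t$, where $\E\z_t=\mathbf 0$ and $\operatorname{Cov}(\z_t)=v_z\I$. The feature matrices, the noise vectors and the tuple of teachers $(\w_1^\star,\dots,\w_T^\star)$ are mutually independent. With $\w_0^\star=\w_0$, each inner product $(\w_i^\star-\w_j^\star)^\top(\w_k^\star-\w_l^\star)$ is uniformly integrable and converges in probability to a constant.

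\paragraph{Spectrum.} Let $s$ have the Marchenko--Pastur law with ratio $1/\alpha$. It takes values in $[0,s_+]$, where $s_+=(1+\alpha^{-1/2})^2$. It has mass $(1-\alpha)_+$ at zero and no other atoms, and
\[
\E s=1,\qquad \E s^2=1+1/\alpha .
\]
The empirical spectral law of $\mS_t$ converges to this law \citep{mp,baisilverstein}, and $\norm{\mS_t}\toP s_+$ \citep{ybk}. Hence
\begin{equation}\label{eq:mp}
\tfrac1d\Tr f(\mS_t)\toP\E f(s)\qquad\text{for every continuous } f:[0,\infty)\to\mathbb R.
\end{equation}
As in \citet{ks}, the \emph{admissible} step sizes are those in the stable range $0<\gamma<2/(v_xs_+)$. Every $\lambda>0$ is admissible.

\paragraph{Evaluation metric.} The final predictor is compared with all the teachers.
\begin{definition}[Generalization loss]
$G_T=\frac1T\sum_{i=1}^T\norm{\w_T-\w_i^\star}^2$.
\end{definition}

\paragraph{Notations.} We write $A\simeq B$ if $A-B\toP0$, and $O_P(1)$ for a quantity bounded in probability. The limit $n,d\to\infty$ is always taken first, with $T$, $N$ and $\eta$ fixed. A dot denotes the derivative in $\eta$.

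\section{The generalization loss and the optimal step size}\label{sec:results}

With $p=\phi(\eta s)$, the effect of one task is captured by three numbers,
\begin{equation}\label{eq:abc}
a=\E p^2,\qquad b=\E p,\qquad c=\frac1{\alpha v_x}\,\E\frac{(1-p)^2}{s},
\end{equation}
where the last integrand is $0$ at $s=0$. For GD the integrands are polynomials in $s$, and expanding them gives the sums called $a',b',c'$ by \citet{ks}. We start with their formula for arbitrary teachers. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Generalization loss]\label{thm:loss}
Let $\bD_i=\w_{i-1}^\star-\w_i^\star$ and $\bar\w^\star=\frac1T\sum_{i=1}^T\w_i^\star$. If $\norm{\z_t}^2/n\toP v_z$ for each $t$ (for example, if the noise entries are i.i.d.\ from a fixed law), then for either scheme with an admissible parameter,
\[
\begin{aligned}
G_T\simeq{}& v_zc\,\frac{1-a^T}{1-a}+\frac1T\sum_{i=1}^T\norm{\w_T^\star-\w_i^\star}^2
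+2(\w_T^\star-\bar\w^\star)^\top\sum_{i=1}^Tb^{T-i+1}\bD_i\\
&+\sum_{i,j=1}^Ta^{T-\max(i,j)+1}\,b^{|i-j|}\,\bD_i^\top\bD_j .
\end{aligned}
\]
Without the condition on $\norm{\z_t}$, the same formula holds for the average of $G_T$ over the label noise. As $\eta\to0$, uniformly in $N$,
\[
a=1-2\eta+O(\eta^2),\qquad b=1-\eta+O(\eta^2),\qquad c=\frac{\eta^2}{\alpha v_x}+O(\eta^3).
\]
\end{theorem}

The condition on $\norm{\z_t}$ is implicit in \citet{ks}, who apply a law of large numbers to the noise. It cannot simply be dropped for the unaveraged loss. Take $T=1$ and $\w_1^\star=\w_0$, and let $\z_1$ be $\mathbf 0$ or $\mathcal N(\mathbf 0,2v_z\I)$ according to a fair coin. Then $G_1=0$ with probability $1/2$, whereas the formula gives $v_zc$.

\begin{assumption}[i.i.d.~teachers]\label{as:iid}
In the model of Section~\ref{sec:setup}, $T\ge2$ and the teachers are i.i.d.\ with mean $\w^\star$ and a covariance $\bSig$ of bounded trace.
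\end{assumption}

\begin{corollary}[Loss under i.i.d.~teachers]\label{cor:iid}
Under Assumption~\ref{as:iid}, the limits $R=\lim\norm{\w^\star-\w_0}^2$ and $\sigma=\lim\Tr\bSig$ exist, and the limit of the loss in Theorem~\ref{thm:loss} is
\begin{equation}\label{eq:g}
g_T=\sigma+a^TR+(1-a^T)V-\frac{2\sigma}{T}(1-b^T),
\qquad
V=\frac{v_zc+\sigma(1-2b+a)}{1-a}.
\end{equation}
\end{corollary}

We call $V$ the noise floor. Small steps lower it, but they also slow the decay of the initial error $R$. The balance is governed by
\[
\kappa=\frac{v_z}{\alpha v_x}+\sigma\Big(1+\frac1\alpha\Big),
\qquad
\Gamma=\frac{4R}{\kappa}=\frac{4\alpha v_xR}{v_z+v_x\sigma(\alpha+1)} .
\]
Write $g_T^{\mathrm{esgd}}(\gamma)$ and $g_T^{\mathrm{ridge}}(\lambda)$ for \eqref{eq:g} under the two schemes. We can now state the main theorem.

\begin{theorem}[Optimal step size]\label{thm:opt}
Suppose Assumption~\ref{as:iid} holds with $R>0$. In (a) and (b), suppose also that $\kappa>0$.
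\begin{enumerate}
\item[(a)] For all large $T$, the loss $g_T^{\mathrm{esgd}}$ attains its minimum over the admissible step sizes, and every minimizer satisfies
\[
2Nv_xT\gamma^\star=\ln(\Gamma T)+O(T^{-1/2}).
\]
Consequently, there is a constant $A$ such that for all $\epsilon\in(0,1)$ and all $T>T_0=\frac{A}{\epsilon^2\ln^2(1/\epsilon)}$,
\[
\frac1{1+\epsilon}\,\frac{\ln T+\ln\Gamma}{2Nv_xT}<\gamma^\star<\frac1{1-\epsilon}\,\frac{\ln T+\ln\Gamma}{2Nv_xT}.
\]
The constants depend only on $\alpha,v_x,v_z,\sigma,R$, and not on $N$. The same holds for ridge, with $1/\lambda^\star$ in place of $N\gamma^\star$.
\item[(b)] If $\gamma\asymp\frac{\ln T}{NT}$, then $g_T^{\mathrm{esgd}}(\gamma)=g_T^{\mathrm{ridge}}\big(\frac1{N\gamma}\big)+O(1/T)$. For such $\gamma$,
\[
g_T^{\mathrm{esgd}}(\gamma)=\min_{\lambda>0}g_T^{\mathrm{ridge}}(\lambda)+O(1/T)
\]
if and only if $2Nv_xT\gamma=\ln T+O(1)$. In particular, this holds at $\gamma=\gamma^\star$ and at $\gamma=\frac{\ln(\Gamma T)}{2Nv_xT}$.
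\item[(c)] If $\sigma=v_z=0$, the infimum of the loss is $(1-\alpha)_+^TR$ for both schemes. GD approaches it with any admissible $\gamma$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\paragraph{The comparison with L2 regularization.} \citet{ks} state the $O(1/T)$ comparison for $\gamma\asymp\ln T/(NT)$, and their proof bounds the difference of the two losses at $\lambda=1/(N\gamma)$. Part~(b) contains that statement, as well as the comparison of the two optima. It also shows that the order of $\gamma$ alone does not suffice to match the \emph{optimal} ridge loss: the step size $2\gamma^\star$ fails to do so.

\section{Related work and discussion}

\textbf{Summary.} The $\ln T/T$ law follows from two properties of the noise floor: it has slope $\kappa/2$ at zero, and it is at least a constant times $\min(\eta,1)$ on the whole admissible range. Early stopping and L2 regularization agree because their filters have the same value and slope at zero.

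\textbf{Optimal scaling.} The loss formula and the optimal step size for GD are due to \citet{ks}. Their ridge counterparts, in expectation and for $\alpha\le1$, are due to \citet{karpelL2}. A $T/\ln T$ law for a continual classification model appears in \citet{karpelclass}. Like \citet{ks}, we obtain $\Gamma$ from a stationarity condition. The difference is that we first locate the minimizer by comparing values, so the sign of the derivative never has to be controlled away from it. Their results on diagonal regularizers and sinusoidal teachers are separate, and we do not revisit them.

\textbf{The i.i.d.~formula.} Corollary~1 of \citet{ks}, like the corresponding formula of \citet{karpelL2}, has $2\sigma(2b^T-1)/T$ where \eqref{eq:g} has $2\sigma(b^T-1)/T$. The limit $\eta\to0$ confirms \eqref{eq:g}, since a learner that stays at $\w_0$ has loss $R+\sigma$. The discrepancy does not affect their bounds on the optimal parameter.

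\textbf{Borrowed techniques.} Tracking the error task by task follows \citet{lin}, who treat the unregularized scheme with Gaussian features. Viewing early stopping and ridge as spectral filters is classical \citep{engl}; see \citet{ali} for a comparison on a single task. Balancing a geometrically decaying bias against a floor proportional to the step size is the usual route to $\ln T/T$ step sizes in upper bounds for stochastic gradient descent \citep[e.g.,][]{stich}. Here that decomposition is accurate to $O(1/T)$, so it also constrains the true minimizer. Lemma~\ref{lem:iso} is a weak form of a theorem of \citet{bmp}. \citet{ks} quote such an isotropic law, whereas we include a proof by the standard leave-one-out argument.

\textbf{Future directions.} The recursions are scalar because the features are isotropic. With a general covariance the directions contract at different rates, and it would be interesting to know which spectra preserve the $\ln T/T$ law.

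\appendix
\section{Proofs for Section~\ref{sec:results}: both schemes at once}\label{app}

\subsection{Auxiliary lemmas}

The first lemma is known \citep{bmp}, and its proof is included only for completeness.

\begin{lemma}[Isotropy]\label{lem:iso}
Let $\Y\in\mathbb R^{m\times k}$ be $\X_t/\sqrt{v_x}$ or its transpose, let $\mS=\Y^\top\Y/n$, and let $f$ be continuous on $[0,\infty)$. If $(\uu,\vv)$ is independent of $\Y$ and $\norm\uu,\norm\vv=O_P(1)$, then
\[
\uu^\top f(\mS)\vv\simeq\big(\tfrac1k\Tr f(\mS)\big)\,\uu^\top\vv .
\]
\end{lemma}

\begin{proof}
By polarization and conditioning, it suffices to treat deterministic unit vectors $\uu=\vv$, uniformly in $\uu$. With probability tending to one, the spectrum of $\mS$ lies in $[0,s_++1]$. On this interval the closed span of the functions $x\mapsto1/(x+\theta)$, $\theta>0$, is an algebra (by partial fractions), so it contains $f$ by the Stone--Weierstrass theorem. We may therefore take $f(\mS)=\Q=(\mS+\theta\I)^{-1}$.

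Let $\x_i^\top$ be the $i$th row of $\Y$, let $\Q_i$ be $\Q$ with that row removed, and let $\tau_i=\x_i^\top\Q_i\x_i/n\ge0$. The Sherman--Morrison formula gives
\[
\Q\x_i=\frac{\Q_i\x_i}{1+\tau_i},\qquad 0\le\uu^\top(\Q_i-\Q)\uu\le\frac{(\x_i^\top\Q_i\uu)^2}{n}.
\]
For deterministic symmetric $\mA$, the form $\x_i^\top\mA\x_i$ has mean $\Tr\mA$ and variance $(\E Y_{11}^4-1)\sum_jA_{jj}^2+2\sum_{j\ne l}A_{jl}^2=O(\norm\mA_F^2)$. In particular, $\E(\x_i^\top\mathbf r)^4=O(\norm{\mathbf r}^4)$ for deterministic $\mathbf r$, so $\uu^\top(\Q_i-\Q)\uu$ is $O(1/n)$ in $L^2$. The Efron--Stein inequality \citep[Theorem~3.1]{blm} now yields
\[
\Var(\uu^\top\Q\uu)\le\sum_{i=1}^m\E\big(\uu^\top(\Q_i-\Q)\uu\big)^2=O(1/n).
\]
Summing these two $L^2$ bounds over a basis shows that $\frac1n\Tr\Q_1$ is within $O(n^{-1/2})$ of $\tau=\frac1n\E\Tr\Q$ in $L^2$. The same is true of $\tau_1$, by the variance bound with $\mA=\Q_1/n$, conditionally on $\Q_1$. Since $\I=\theta\Q+\Q\mS$, the Cauchy--Schwarz inequality gives
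\[
1=\theta\,\E\,\uu^\top\Q\uu+\frac mn\,\E\frac{(\uu^\top\Q_1\x_1)(\x_1^\top\uu)}{1+\tau_1}
=\Big(\theta+\frac{m}{n(1+\tau)}\Big)\E\,\uu^\top\Q\uu+O(n^{-1/2}).
\]
Thus $\uu^\top\Q\uu$ is within $O(n^{-1/2})$ in $L^2$ of a number that does not depend on $\uu$. Averaging over a basis shows that $\frac1k\Tr\Q$ is equally close to that number.
\end{proof}

The next lemma describes the effect of one task.

\begin{lemma}[One task]\label{lem:step}
Suppose $\norm{\z_t}^2/n\toP v_z$ for each $t$, and let $\vv$ be a function of the teachers with $\norm\vv=O_P(1)$. Then, for $1\le t\le T$,
\begin{align}
\vv^\top(\w_t-\w_t^\star)&\simeq b\,\vv^\top(\w_{t-1}-\w_t^\star),\label{eq:lin}\\
\norm{\w_t-\w_t^\star}^2&\simeq a\,\norm{\w_{t-1}-\w_t^\star}^2+v_zc.\label{eq:quad}
\end{align}
\end{lemma}

\begin{proof}
Let $\x=\w_{t-1}-\w_t^\star$ and $\mathbf P=\phi(\eta\mS_t)$, so that $\w_t-\w_t^\star=\mathbf P\x+\mH_t\z_t$ by \eqref{eq:update}. The pair $(\x,\vv)$ is independent of $(\X_t,\z_t)$, and $\norm\x=O_P(1)$ by induction on $t$ using \eqref{eq:quad}. Lemma~\ref{lem:iso} and \eqref{eq:mp} give $\vv^\top\mathbf P\x\simeq b\,\vv^\top\x$ and $\norm{\mathbf P\x}^2\simeq a\norm\x^2$.

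Next, $\mH_t^\top\mH_t=\frac1{nv_x}\chi\big(\X_t\X_t^\top/(nv_x)\big)$, where $\chi(x)=\eta^2x\,\psi(\eta x)^2=(1-\phi(\eta x))^2/x$. The matrices $\X_t\X_t^\top$ and $\X_t^\top\X_t$ have the same nonzero eigenvalues, and $\chi(0)=0$. So Lemma~\ref{lem:iso}, applied to the transpose and to $\z_t/\sqrt n$, gives
\[
\norm{\mH_t\z_t}^2\simeq\frac{\Tr\chi(\mS_t)}{nv_x}\cdot\frac{\norm{\z_t}^2}{n}\simeq v_zc .
\]
Finally, $\norm{\mH_t}^2=O_P(1/n)$. Given everything except $\z_t$, the cross terms $\vv^\top\mH_t\z_t$ and $(\mathbf P\x)^\top\mH_t\z_t$ therefore have mean zero and variance $O_P(1/n)$, so they vanish in probability.
\end{proof}

The last lemma contains all the estimates needed for the optimization. From now on, constants in $O(\cdot)$ depend only on $\alpha,v_x,v_z,\sigma,R$. With $\nu=v_z/(\alpha v_x)$, the definitions \eqref{eq:abc} and \eqref{eq:g} read
\begin{equation}\label{eq:V}
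V=\frac{\E\big[(1-p)^2(\sigma+\nu/s)\big]}{\E[1-p^2]} .
\end{equation}

\begin{lemma}[Contraction and noise floor]\label{lem:floor}
The following hold for both schemes and any $\sigma,v_z\ge0$.
\begin{enumerate}
\item[(i)] On $0\le\eta\le1/s_+$, the functions $a,b,V$ are continuously differentiable, with values $1,1,0$ at $\eta=0$, and
\[
\dot a=-2+O(\eta),\quad \dot b=-1+O(\eta),\quad \dot V=\frac\kappa2+O(\eta),\quad c=\frac{\eta^2}{\alpha v_x}+O(\eta^3).
\]
\item[(ii)] For every admissible $\eta$ we have $b^2\le a<1$. If $\kappa>0$, then also $\min(\eta,1)=O(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both filters have $\phi(0)=1$ and $\phi'(0)=-1$. On $[0,1]$ they satisfy $0\le\phi(x)\le1/(1+x)$, $|\phi'|\le1$ and $|\phi''|\le2$, for every $N$. Hence $\psi(x)=-\int_0^1\phi'(rx)\,\mathrm dr$ satisfies $\frac12\le\psi\le1$ and $|\psi'|\le1$ there. Since $\E s=1$, the claims on $a,b,c$ follow from
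\[
\dot a=2\,\E[s\,\phi(\eta s)\phi'(\eta s)],\qquad \dot b=\E[s\,\phi'(\eta s)],\qquad c=\frac{\eta^2}{\alpha v_x}\E[s\,\psi(\eta s)^2].
\]
Substituting $1-p=\eta s\,\psi(\eta s)$ in \eqref{eq:V} gives $V=\eta W$, where
\[
W=\frac{\E[\psi(\eta s)^2(\sigma s^2+\nu s)]}{\E[s\,\psi(\eta s)(1+\phi(\eta s))]} .
\]
The denominator is at least $\frac12$, so $\dot W=O(1)$. Also $W(0)=(\sigma\E s^2+\nu)/2=\kappa/2$. Thus $\dot V=W+\eta\dot W=\kappa/2+O(\eta)$.

(ii) Let $h=s(1-s/s_+)$, which is nonnegative and is positive with positive probability. We claim that $|p|\le1/(1+\eta h)$. For ridge this holds because $h\le s$. For GD, admissibility gives $x:=\eta s/N\le2s/s_+$, so
\[
|p|=\big(1-x(2-x)\big)^{N/2}\le e^{-Nx(1-x/2)}\le e^{-\eta h}\le\frac1{1+\eta h}.
\]
It follows that $a<1$ and that $1-b\ge\E\frac{\eta h}{1+\eta h}\ge\min(\eta,1)\,\E\frac h{1+h}$. Jensen's inequality gives $a\ge b^2$ and $\E(1-p)^2\ge(1-b)^2$. So by \eqref{eq:V},
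\[
V\ge\Big(\sigma+\frac\nu{s_+}\Big)\frac{(1-b)^2}{1-b^2}\ge\frac12\Big(\sigma+\frac\nu{s_+}\Big)(1-b).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss} and Corollary~\ref{cor:iid}: the limiting loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $\uu_t=\w_t-\w_t^\star$, so that $\uu_0=\mathbf 0$ and $\w_{t-1}-\w_t^\star=\uu_{t-1}+\bD_t$. Iterating \eqref{eq:lin} gives $\vv^\top\uu_t\simeq\sum_{i\le t}b^{t-i+1}\vv^\top\bD_i$. Using this for $\bD_t^\top\uu_{t-1}$ in \eqref{eq:quad}, we get
\[
\norm{\uu_t}^2\simeq a\norm{\uu_{t-1}}^2+a\sum_{\max(i,j)=t}b^{|i-j|}\bD_i^\top\bD_j+v_zc .
\]
Multiply by $a^{T-t}$, sum over $t$, and substitute into
\[
G_T=\norm{\uu_T}^2+2(\w_T^\star-\bar\w^\star)^\top\uu_T+\frac1T\sum_{i=1}^T\norm{\w_T^\star-\w_i^\star}^2 .
\]
This is the stated formula. The expansions of $a,b,c$ follow from Lemma~\ref{lem:floor}(i).

For general noise, note that $G_T$ is a quadratic polynomial in $(\z_1,\dots,\z_T)$. Its noise average is therefore unchanged if we replace the noise entries by independent uniform signs times $\sqrt{v_z}$, and for this noise the formula has just been proved. With probability tending to one, all $\norm{\mS_t}$ and $\norm{\bD_t}$ are below a fixed constant. This event does not involve the noise, and on it $G_T$ is bounded uniformly in $n$, by \eqref{eq:update}. The claim follows by bounded convergence.
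\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
The limit does not depend on the law of the noise, so we may use Lemma~\ref{lem:step}. Put $\bxi_i=\w_i^\star-\w^\star$ and $\e_t=\w_t-\w^\star$. By uniform integrability, $(\bxi_i-\e_0)^\top(\bxi_j-\e_0)$ converges in $L^1$ to a constant. Its mean is $\norm{\e_0}^2+\delta_{ij}\Tr\bSig$, so $R$ and $\sigma$ exist and the constant is $R+\sigma\delta_{ij}$. Taking $j\ne i$ and averaging over $\bxi_j$ gives $\bxi_i^\top\e_0\simeq0$. Hence $\bxi_i^\top\bxi_j\simeq\sigma\delta_{ij}$.

Now \eqref{eq:lin} reads $\bxi_i^\top\e_t\simeq b\,\bxi_i^\top\e_{t-1}+(1-b)\sigma\delta_{it}$. So $\bxi_i^\top\e_t\simeq0$ for $t<i$, and $\bxi_i^\top\e_t\simeq(1-b)b^{t-i}\sigma$ for $t\ge i$. With these values, \eqref{eq:quad} becomes
\[
\norm{\e_t}^2-2(1-b)\sigma+\sigma\simeq a\big(\norm{\e_{t-1}}^2+\sigma\big)+v_zc,
\]
that is, $\norm{\e_t}^2\simeq a\norm{\e_{t-1}}^2+(1-a)V$. Therefore $\norm{\e_T}^2\simeq a^TR+(1-a^T)V$, and \eqref{eq:g} follows from $G_T\simeq\norm{\e_T}^2+\sigma-\frac2T\sum_i\bxi_i^\top\e_T$.
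\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}: the optimal step size}

\begin{proof}
We regard the loss \eqref{eq:g} of either scheme as a function of $\eta$,
\[
g_T(\eta)=\sigma+a^TR+(1-a^T)V-\frac{2\sigma}{T}(1-b^T).
\]
The last term is $O(1/T)$ for every admissible $\eta$, because $|b|\le1$. In Steps 1--4 we assume $\kappa>0$, take $T$ large, and write $\ell=\ln T/T$.

\medskip\noindent\textbf{Step 1: locating the minimizers.}
At $\eta=\ell$, Lemma~\ref{lem:floor}(i) gives $a^T\le(1-\ell)^T\le1/T$ and $V=O(\ell)$. So every admissible $\eta$ with $g_T(\eta)\le g_T(\ell)$ satisfies
\[
a^TR+(1-a^T)V=O(\ell).
\]
Both terms are nonnegative. We obtain in turn, using Lemma~\ref{lem:floor}(ii) for the last bound,
\begin{equation}\label{eq:loc}
a^T=O(\ell),\qquad V=O(\ell),\qquad \eta=O(\ell).
\end{equation}
The function $g_T$ is continuous on $[0,1/s_+]$, and $g_T(0)=\sigma+R>g_T(\ell)$. Hence a global minimizer exists, and every global minimizer is a stationary point that satisfies \eqref{eq:loc}.

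\medskip\noindent\textbf{Step 2: stationarity.}
Fix a minimizer $\eta^\star$ and let $y=Ta^{T-1}$ there. The equation $\dot g_T=0$ is
\[
-\dot a\,(R-V)\,y=(1-a^T)\dot V+2\sigma b^{T-1}\dot b .
\]
By Lemma~\ref{lem:floor}(i) and \eqref{eq:loc}, the coefficient of $y$ is $2R+O(\ell)$, and the right-hand side is $\kappa/2-2\sigma b^{T-1}+O(\ell)$. Thus
\begin{equation}\label{eq:y}
\Gamma y=1-\frac{4\sigma}{\kappa}\,b^{T-1}+O(\ell).
\end{equation}
In particular $y=O(1)$. Since $b^2\le a$, it follows that $|b|^{T-1}\le\sqrt{y/T}=O(T^{-1/2})$, and so $\ln(\Gamma y)=O(T^{-1/2})$. On the other hand, $\ln a=-2\eta^\star+O(\ell^2)$ gives
\begin{equation}\label{eq:log}
\ln(\Gamma y)=\ln(\Gamma T)-2T\eta^\star+O(T\ell^2).
\end{equation}
Therefore $2T\eta^\star=\ln(\Gamma T)+O(T^{-1/2})$, which is the first claim of (a).

\medskip\noindent\textbf{Step 3: the threshold.}
Let $L=\ln(\Gamma T)$. Choose $C,T_1\ge1$ such that $|2T\eta^\star-L|\le C/\sqrt T$ and $L\ge\frac12\ln T$ for all $T\ge T_1$, and set $A=\max(T_1,16C^2)$. Since $\epsilon\ln^2(1/\epsilon)\le1$, any $T>T_0$ exceeds $A/\epsilon$. Hence $T\ge T_1$ and $\epsilon\sqrt T\ln T>\epsilon\sqrt{T_0}\ln(1/\epsilon)\ge4C$. It follows that $|2T\eta^\star-L|<\epsilon L/2$, which implies $L/(1+\epsilon)<2T\eta^\star<L/(1-\epsilon)$. This proves (a).

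\medskip\noindent\textbf{Step 4: comparing the schemes.}
For $\eta\le T^{-1/2}$, Lemma~\ref{lem:floor}(i) gives $a^T=e^{-2T\eta}(1+O(T\eta^2))$ and $V=\kappa\eta/2+O(1/T)$. Both $T\eta^2e^{-2T\eta}$ and $\eta e^{-2T\eta}$ are $O(1/T)$. So, with $u=2T\eta-L$,
\[
g_T(\eta)=\sigma+Re^{-2T\eta}+\frac{\kappa\eta}{2}+O(1/T)
=\sigma+\frac{\kappa}{4T}\big(L+u+e^{-u}\big)+O(1/T).
\]
This expression is the same for both schemes, and their values of $\eta$ agree when $\lambda=1/(N\gamma)$. This gives the first claim of (b). By Step~2, the optimal ridge loss is $\sigma+\kappa L/(4T)+O(1/T)$. The GD loss is within $O(1/T)$ of it exactly when $u+e^{-u}$ is bounded, that is, when $u$ is bounded. This proves (b).

\medskip\noindent\textbf{Step 5: the noiseless case.}
If $\sigma=v_z=0$, then $g_T=a^TR$, and $a=\E p^2\ge\Pr(s=0)=(1-\alpha)_+$. For $s\in(0,s_+]$, we have $p\to0$ as $N\to\infty$ with any fixed admissible $\gamma$, and also as $\lambda\to0$. Bounded convergence gives $a\to(1-\alpha)_+$, which proves (c).
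\end{proof}

\paragraph{Sharpness of the threshold.} When $\sigma>0$, the order of $T_0$ cannot be lowered. By Step~2, $b^{T-1}=e^{-T\eta^\star}(1+O(T\ell^2))=(\Gamma T)^{-1/2}+O(1/T)$. Substituting this into \eqref{eq:y} and \eqref{eq:log} gives
\[
2T\eta^\star=\ln(\Gamma T)+\frac{4\sigma}{\kappa\sqrt{\Gamma T}}+O\Big(\frac{\ln^2T}{T}\Big).
\]
If $T\sim A'/(\epsilon^2\ln^2(1/\epsilon))$ as $\epsilon\to0$, then $\epsilon L/(1-\epsilon)\sim2\sqrt{A'/T}$. So the upper bound in (a) fails at such $T$ when the constant $A'$ is small enough.

\end{document}
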